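\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Fd}{\mathcal{F}_{\mathrm{dist}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\title{A finite positivity test for rational free $R$-transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that a real rational function vanishing at $0$ is the free $R$-transform of a probability distribution if and only if one Hankel matrix, of explicitly given size, is positive semidefinite. The size is bounded in terms of the critical values of an associated rational function, whatever its degree. When these values are real the test is void, and we recover the sufficient condition of M{\l}otkowski. A family of quartic $R$-transforms attains the bound up to a constant factor. We also find, for each integer $k\ge1$, the least $C>0$ for which $Cn^k$ is the free cumulant sequence of a distribution. For $k=1$ it is $27/8$, as M{\l}otkowski conjectured.
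\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

Our goal is to decide, by finitely many explicit inequalities, whether a given rational function is the free $R$-transform of a probability distribution on $\RR$.

We keep the notation of M{\l}otkowski \cite{M}. Thus $\mathcal{F}$ consists of the functions $F(w)=wP(w)/Q(w)$, where $P,Q$ are coprime real polynomials and $P(0)=Q(0)=1$. The \textit{$R$-transform} of $F$ is $R(w)=w/F(w)-1=\sum_{n\ge1}r_nw^n$, and the \textit{moments} $s_n=s_n(F)$ are given by the inverse series $D(z)=\sum_{n\ge0}s_nz^{n+1}$ of $F$. We write $F\in\Fd$ if they are the moments of a probability distribution. This means that all the Hankel matrices
\[
S_n(F):=(s_{i+j})_{i,j=0}^{n},\qquad n=0,1,2,\ldots,
\]
are positive semidefinite, and $R$ is then the free $R$-transform of the distribution.

The main result of \cite{M}, Theorem~2.3 there, says that $F\in\Fd$ whenever the set $\mathcal{N}(F)=\{F(w):w\in\CC,\ F'(w)=0\}$ lies in $\RR$. For polynomial $F$ this is due to Liszewska and M{\l}otkowski \cite{LM}. The condition is not necessary. In the other direction, particular functions are excluded from $\Fd$ in \cite{M} by finding a negative Hankel determinant, in one case $\det S_{41}$, with no bound on how far one may have to look.

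We will show that the critical values provide such a bound. Put $H(u):=1/F(1/u)$. Let $\V_+$ be the set of those values of $H$ at its critical points in the upper half-plane $\CC^+$ which themselves lie in $\CC^+$. If $\V_+$ is empty, as it is when $\mathcal{N}(F)\subseteq\RR$, then $F\in\Fd$. Otherwise let $\sigma$ be the least distance from a point of $\V_+$ to $\RR$ or to another point of $\V_+$, and let $\rho$ be the radius of the smallest disc containing the finite critical values of $H$. Then
\begin{equation}\label{eq:intro}
F\in\Fd\iff S_N(F)\ge0,\qquad\hbox{where}\quad
N=\left\lceil\frac{64\rho}{\sigma}\log\frac{200\rho}{\sigma}\right\rceil,
\end{equation}
see Theorem~\ref{thm:main}. The degree of $F$ does not enter. The same theorem gives a second admissible $N$, in which the degree and a resultant replace the distances between points of $\V_+$. The constants are not optimized, but the order $(\rho/\sigma)\log(\rho/\sigma)$ in \eqref{eq:intro} cannot be lowered (Theorem~\ref{thm:sharp}).

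The earlier necessary and sufficient conditions known to us are topological or analytic. Chistyakov and G\"otze \cite[Theorem~2.2]{CG} characterized the polynomial $R$-transforms by the shape of the unbounded component of $\{u\in\CC^+:\im H(u)>0\}$, and made this explicit for $\deg R\le4$. For an algebraic Cauchy transform one has the Herglotz condition on the whole half-plane, see Shapiro \cite[Theorem~8.1]{Sh}, and the singularities of a given algebraic branch can be located by continuation along paths \cite[Section~VII.7]{FS}. These results do not bound the number of Hankel determinants to be checked.

We also study the free powers $F^{\boxplus t}$, that is, the elements of $\mathcal{F}$ with $R$-transform $tR$. This leads to:
\begin{itemize}
\item a formula for the set of $t>0$ with $F^{\boxplus t}\in\Fd$, valid in particular when $r_2>0$ and $R(w)/w$ has only real critical values (Theorem~\ref{thm:powers});
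\item the least constant $C_k>0$ such that $C_kn^k$ is the free cumulant sequence of a distribution, for each integer $k\ge1$, and the asymptotics $C_k\sim27(9/8)^k$ (Theorem~\ref{thm:euler}). The value $C_1=27/8$ was conjectured in \cite[Example~3.4]{M}.
\end{itemize}

Section~\ref{sec:inverse} collects the facts we need about the inverse of $H$. The main theorem is proved in Section~\ref{sec:posdef}, and its sharpness is discussed in Section~\ref{sec:sharp}. The last two sections deal with free powers and with the sequences $Cn^k$.

\section{The inverse function}\label{sec:inverse}

Fix $F\in\mathcal{F}$, of degree $d:=\max\{1+\deg P,\deg Q\}$. Then
\[
H(u)=u+uR(1/u)=u+r_1+\frac{r_2}{u}+\ldots=\frac{A(u)}{B(u)},
\]
where $A(u):=u^dQ(1/u)$ and $B(u):=u^{d-1}P(1/u)$ are coprime monic polynomials of degrees $d$ and $d-1$. Near $\infty$ the inverse of $H$ is
\begin{equation}\label{eq:f}
f(\zeta):=\frac{1}{D(1/\zeta)}=\zeta-r_1-\sum_{j=0}^{\infty}\frac{b_j}{\zeta^{j+1}},\qquad b_j\in\RR.
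\end{equation}

\begin{definition}
We put
\begin{align*}
\V(F)&:=\{H(u):u\in\CC,\ H'(u)=0\},\\
\V_+(F)&:=\{H(u):u\in\CC^+,\ H'(u)=0\}\cap\CC^+.
\end{align*}
\end{definition}

If $v\in\V_+(F)$ then $1/v\in\mathcal{N}(F)\setminus\RR$. Since $H$ maps $\RR\cup\{\infty\}$ into itself, the map
\begin{equation}\label{eq:cover}
H:\CC^+\cap H^{-1}(\CC^+)\longrightarrow\CC^+
\end{equation}
is proper, and so it is a covering over $\CC^+\setminus\V_+(F)$. Write $\Pi_y:=\{\zeta:\im\zeta>y\}$. The first part of the next lemma is the argument used in \cite{LM,M}.

\begin{lemma}\label{lem:cont}
We have $F\in\Fd$ if and only if $f$ extends holomorphically to $\CC^+$. If $F\notin\Fd$ then there is $v\in\V_+(F)$ such that $f$ extends holomorphically to $\Pi_{\im v}$, but this extension cannot be continued to a neighbourhood of $v$.
\end{lemma}

\begin{proof}
Every continuation of $f$ within $\CC^+$ satisfies $H(f(\zeta))=\zeta$. Hence it is injective and takes no real value, so its values lie in $\CC^+$. If $f$ extends to $\CC^+$ then $-1/f$ is a Pick function, and $1/f(\zeta)=\sum s_n\zeta^{-n-1}$ near $\infty$. Therefore $1/f$ is the Cauchy transform of a distribution with moments $s_n$. Conversely, a distribution with these moments has compact support, and the reciprocal of its Cauchy transform extends $f$.

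Let $F\notin\Fd$ and let $\eta>0$ be the least $y$ such that $f$ extends to $\Pi_y$. By the covering property, $f$ continues to a disc around each point of the line $\im\zeta=\eta$ which is not in $\V_+(F)$. Suppose that it did so at all points of the line. These continuations agree on overlaps, and $f$ is holomorphic for large $|\zeta|$. By compactness $f$ would extend to some $\Pi_y$ with $y<\eta$, a contradiction.
\end{proof}

In particular $\V_+(F)=\emptyset$ implies $F\in\Fd$. This condition is strictly weaker than $\mathcal{N}(F)\subseteq\RR$, but it is still not necessary.

\begin{example}[aerated $A027307$]
Let $F_1(w)=w(1-w^2)/(1+w^2)$, as in \cite[Example~2.21]{M}. The only critical point of $H_1(u)=u(u^2+1)/(u^2-1)$ in $\CC^+$ is $iy$, where $y^2=\sqrt5-2$. We have $H_1(iy)=-ic$ with $c=y(1-y^2)/(1+y^2)\in(0,1)$. So $\V_+(F_1)=\emptyset$, although $\mathcal{N}(F_1)\not\subseteq\RR$.

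Now let $F_2(w)=w/(1+w^2)$, which corresponds to the Wigner law. Then $F_2\circ F_1\in\Fd$, because $f_1\circ f_2$ is holomorphic on $\CC^+$. However $\V_+(F_2\circ F_1)$ contains the point $H_2(-ic)=i(1/c-c)$.
\end{example}

We will use some classical theorems on univalent functions \cite[Chapter~1]{P}. If $\zeta+\sum_{j\ge1}c_j\zeta^{-j}$ is univalent for $|\zeta|>1$, then $\sum j|c_j|^2\le1$ and every omitted value has modulus at most $2$. If $\varphi$ is univalent in a disc with centre $c$ and radius $r$, then $|\varphi''(c)|\le4|\varphi'(c)|/r$ (Bieberbach's inequality), and the image contains the disc with centre $\varphi(c)$ and radius $r|\varphi'(c)|/4$ (Koebe's theorem). In the unit disc we also have the distortion inequality $|\varphi'(z)|\ge|\varphi'(0)|(1-|z|)/(1+|z|)^3$.

\begin{lemma}\label{lem:sigma}
Assume that $\V(F)$ lies in the closed unit disc, and put $K:=\{u:|u+r_1|\le2\}$. Then $f$ is univalent for $|\zeta|>1$, and
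\begin{equation}\label{eq:area}
\sum_{j\ge0}(j+1)b_j^2\le1,\qquad
|f(\zeta)+r_1-\zeta|\le\frac{3}{|\zeta|},\qquad
|f'(\zeta)-1|\le\frac{1}{|\zeta|^2-1}.
\end{equation}
All roots of $B$ lie in $K$. For $\zeta\in\CC$ so do all roots of $A-\zeta B$, with the possible exception of the simple root $f(\zeta)$ when $|\zeta|>1$.
\end{lemma}

\begin{proof}
The map $H$ is a covering over $\{1<|\zeta|<\infty\}$ and $f$ is single-valued on large circles. So $f$ extends to this domain, and it is injective as a right inverse of $H$. This gives the first inequality, and the third follows from it by the Cauchy--Schwarz inequality. Every point outside $K$ has the form $f(\zeta')$ with $|\zeta'|>1$, and $H$ takes the value $\zeta'$ there. This proves the statements about roots. In particular, the limit values of $f$ on the unit circle lie in $K$. The maximum principle for $\zeta(f(\zeta)+r_1-\zeta)$ now gives the second inequality.
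\end{proof}

\section{Positive definite sequences}\label{sec:posdef}

\begin{definition}\label{def:N}
If $\V_+(F)=\emptyset$ we put $N(F):=0$. Otherwise let $\rho$ be the radius of the smallest closed disc containing $\V(F)$, let $\Delta>0$ be the modulus of the resultant of $A$ and $B$, and put
\[
\delta:=\min_{v\in\V_+(F)}\im v,\qquad
\sigma:=\min\big(\{\delta\}\cup\{|v-v'|:v,v'\in\V_+(F),\ v\ne v'\}\big).
\]
Then $N(F):=\lceil\min\{N_1,N_2\}\rceil$, where
\[
N_1:=\frac{64\rho}{\sigma}\log\frac{200\rho}{\sigma},\qquad
N_2:=\frac{9\rho}{\delta}\log\left[\left(\frac{10\rho}{\delta}\right)^{d+1}\frac{(7\rho)^{d(d-1)}}{\Delta}\right].
\]
\end{definition}

Observe that $0<\sigma\le\delta\le\rho$, and that $\Delta\ge1$ if $P,Q$ have integer coefficients. Here is our main result.

\begin{theorem}\label{thm:main}
For $F\in\mathcal{F}$ the following conditions are equivalent:
\begin{enumerate}
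\item[(i)] $F\in\Fd$;
\item[(ii)] $\det S_n(F)>0$ for $0\le n\le N(F)$;
\item[(iii)] the matrix $S_{N(F)}(F)$ is positive semidefinite.
\end{enumerate}
\end{theorem}

If $\mathcal{N}(F)\subseteq\RR$ then the matrix in (iii) is $(1)$, and we obtain Theorem~2.3 of \cite{M}.

The idea of the proof is that (iii) yields a Pick function $g$ which is very close to $f$ near $\infty$. This closeness propagates to the singular point $v$ of Lemma~\ref{lem:cont}, around which $g$ is single-valued and $f$ is not. We need two lemmas.

\begin{lemma}\label{lem:g}
Assume that $\V(F)$ lies in the closed unit disc, $n\ge1$ and $S_{n+1}(F)\ge0$. Then there is a holomorphic function $g$ on $\CC^+$ such that, for $\zeta=x+iy\in\CC^+$,
\begin{gather}
\im g(\zeta)\ge y,\qquad |g(\zeta)+r_1-\zeta|\le\frac1y,\label{eq:g1}\\
|f(\zeta)-g(\zeta)|\le\frac2y\,|x|^{-2n}\quad\hbox{if }|x|\ge1.\label{eq:g2}
\end{gather}
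\end{lemma}

\begin{proof}
Put $M(z):=\sum s_jz^j$. By \eqref{eq:f} we have $1/M(z)=1-r_1z-\sum b_jz^{j+2}$, hence
\[
\sum_{i,j\ge0}s_{i+j}z^iw^j=\frac{zM(z)-wM(w)}{z-w}
=M(z)M(w)\Big(1+\sum_{i,j\ge0}b_{i+j}z^{i+1}w^{j+1}\Big).
\]
So $S_{n+1}(F)$ is congruent to $(1)\oplus(b_{i+j})_{i,j=0}^n$, and $(b_{i+j})_{i,j=0}^n\ge0$. Consequently there is a positive measure $\tau$ on $\RR$ such that
\[
\int t^j\,\tau(dt)=b_j\quad(0\le j<2n),\qquad\int t^{2n}\,\tau(dt)\le b_{2n}.
\]
For a positive definite matrix this is the classical truncated moment problem \cite{A}. In general, add $\eps$ times the moments of the uniform law on $[0,1]$ and take a weak limit point as $\eps\to0$. The moments of order less than $2n$ converge because those of order $2n$ stay bounded.

Put $g(\zeta):=\zeta-r_1-\int(\zeta-t)^{-1}\tau(dt)$. Then \eqref{eq:g1} holds, since $b_0\le1$. For $|\zeta|>1$,
\[
\zeta^{2n}\big(f(\zeta)-g(\zeta)\big)=\int\frac{t^{2n}\,\tau(dt)}{\zeta-t}-\sum_{j\ge0}\frac{b_{2n+j}}{\zeta^{j+1}}.
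\]
By \eqref{eq:area} the two terms are bounded by $1/y$ and $(|\zeta|^2-1)^{-1/2}$ respectively. If $|x|\ge1$ then $|\zeta|^2-1\ge y^2$, and \eqref{eq:g2} follows.
\end{proof}

The second lemma is a form of the two-constants theorem.

\begin{lemma}\label{lem:poisson}
Let $\Phi$ be holomorphic on $\Pi_\beta$, with $|\Phi(\zeta)|\le C\max\{1,|\re\zeta|\}^{-2n}$. Then
\[
|\Phi(\zeta)|\le C\exp\left(-\frac{11n(\im\zeta-\beta)}{9+|\zeta-i\beta|^2}\right),\qquad\zeta\in\Pi_\beta.
\]
\end{lemma}

\begin{proof}
Write $\zeta-i\beta=x+iy$. As $\Phi$ is bounded, $\log|\Phi|$ is majorized by the Poisson integral of its boundary values. Thus $\log|\Phi(\zeta)|\le\log C-2nU$, where
\begin{align*}
U&=\frac y\pi\int_1^\infty\left(\frac{1}{(t-x)^2+y^2}+\frac{1}{(t+x)^2+y^2}\right)\log t\,dt\\
&\ge\frac{2y}{\pi}\int_1^\infty\frac{\log t\,dt}{t^2+x^2+y^2}
=\frac{2y}{\pi}\int_0^1\frac{-\log t\,dt}{1+(x^2+y^2)t^2}
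\ge\frac{2y}{\pi}\cdot\frac{9}{9+x^2+y^2}.
\end{align*}
The last step is Jensen's inequality for the probability measure $-\log t\,dt$ on $(0,1)$, whose second moment is $1/9$. Finally, $36/\pi>11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\V_+(F)=\emptyset$ then all three conditions hold, by Lemma~\ref{lem:cont}. So let $\V_+(F)\ne\emptyset$. Then $d\ge2$, and therefore $f$ is not rational. Under (i) the distribution thus has infinite support, which gives (ii). By Sylvester's criterion (ii) implies (iii). It remains to derive (i) from (iii).

The disc in Definition~\ref{def:N} has a real centre $c$, by symmetry. Replace $H(u)$ by $(H(\rho u)-c)/\rho$. This is a translation followed by a dilation, so each $S_n(F)$ is replaced by a congruent matrix. The numbers $\rho,\delta,\sigma$ are divided by $\rho$ and $\Delta$ is divided by $\rho^{d(d-1)}$, so $N_1,N_2$ do not change. Hence we may assume that the disc is the unit disc. By Lemma~\ref{lem:sigma} we then have $\Delta\le4^{d(d-1)}$, so both logarithms in Definition~\ref{def:N} exceed $1$. Therefore $n:=N(F)-1$ satisfies at least one of the inequalities
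\begin{align}
n&\ge\frac{63}{\sigma}\log\frac{200}{\sigma},\label{eq:n1}\\
n&\ge\frac8\delta\log\left[\left(\frac{10}{\delta}\right)^{d+1}\frac{7^{d(d-1)}}{\Delta}\right].\label{eq:n2}
\end{align}
Suppose that (iii) holds and $F\notin\Fd$. Take $g$ from Lemma~\ref{lem:g} and $v=x_0+i\eta$ from Lemma~\ref{lem:cont}. Then $|v|\le1$, $\sigma\le\delta\le\eta\le1$, and $f$ is univalent on $\Pi_\eta$. We will reach a contradiction in both cases.

\medskip
\noindent\textit{Case 1: \eqref{eq:n1} holds.}
On $\Pi_\eta$ we have $|f(\zeta)+r_1-\zeta|\le3$, by Lemma~\ref{lem:sigma}. Together with \eqref{eq:g1} and \eqref{eq:g2}, this shows that Lemma~\ref{lem:poisson} applies to $f-g$ with $\beta=\eta$ and $C=4/\eta$. Hence
\begin{equation}\label{eq:small}
|f(\zeta)-g(\zeta)|\le\frac4\eta e^{-n(\im\zeta-\eta)}\qquad\hbox{if }\zeta\in\Pi_\eta,\ |\zeta-i\eta|^2\le2.
\end{equation}

For $\re\lambda<\log2$ the point $\zeta(\lambda):=v+\frac{i\sigma}{2}e^\lambda$ lies in $\CC^+\setminus\V_+(F)$. Lifting through \eqref{eq:cover}, we get a holomorphic function $\varphi$ on this half-plane such that $H(\varphi(\lambda))=\zeta(\lambda)$ everywhere and $\varphi(\lambda)=f(\zeta(\lambda))$ for $|\im\lambda|<\pi/2$. Put $\lambda_\pm:=-\pi\pm i\pi$. We estimate $|\varphi(\lambda_+)-\varphi(\lambda_-)|$ from both sides.

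\textit{Upper bound.} Let $\Psi(\lambda):=\varphi(\lambda)-g(\zeta(\lambda))$. For $\re\lambda\le0$ we have $|\zeta(\lambda)|\le3/2$ and $\im\zeta(\lambda)\ge\sigma/2$. So Lemma~\ref{lem:sigma} and \eqref{eq:g1} give
\[
|\Psi(\lambda)|\le\frac72+\frac2\sigma\le\frac6\sigma.
\]
For real $\theta$ with $|\theta|<\pi/2$ we have $|\zeta(i\theta)-i\eta|\le|x_0|+\eta/2\le\sqrt5/2$, so \eqref{eq:small} gives $|\Psi(i\theta)|\le\frac6\sigma\exp(-\frac{n\sigma}{2}\cos\theta)$. The Poisson kernel of the left half-plane at $\lambda_\pm$ is $1/(\pi^2+(\theta\mp\pi)^2)$. The probability measure $\frac12\cos\theta\,d\theta$ on $(-\pi/2,\pi/2)$ has mean $0$ and variance $\pi^2/4-2$, so by Jensen's inequality
\[
\int_{-\pi/2}^{\pi/2}\frac{\cos\theta\,d\theta}{\pi^2+(\theta\mp\pi)^2}\ge\frac{2}{9\pi^2/4-2}>\frac{2}{21}.
\]
Therefore $|\Psi(\lambda_\pm)|\le\frac6\sigma e^{-n\sigma/21}$. Since $\zeta(\lambda_+)=\zeta(\lambda_-)$, we conclude from \eqref{eq:n1} that
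\begin{equation}\label{eq:upper}
|\varphi(\lambda_+)-\varphi(\lambda_-)|\le\frac{12}{\sigma}\left(\frac{\sigma}{200}\right)^3=1.5\cdot10^{-6}\sigma^2.
\end{equation}

\textit{Lower bound.} The function $\varphi$ is injective on the half-strip $T:=\{\re\lambda<0,\ |\im\lambda|<2\pi\}$. Indeed, two distinct points of $T$ with the same image have the same $\zeta(\lambda)$, so they differ by $2\pi i$. By uniqueness of lifts $\varphi$ would be $2\pi i$-periodic. Then $f$ would continue to a bounded function on a punctured disc around $v$, and hence to $v$ itself.

Apply the distortion inequality to $z\mapsto f\big(v+2i\frac{1-z}{1+z}\big)$ and use \eqref{eq:area}. This gives
\[
|f'(v+iy)|\ge\frac y2|f'(v+2i)|\ge\frac y3,\qquad0<y\le2.
\]
Taking $y=\sigma e^{-\pi}/2$ we get $|\varphi'(-\pi)|=y|f'(v+iy)|\ge\sigma^2e^{-2\pi}/12$. Each point of the segment $[-\pi,\lambda_+]$ is the centre of an open disc of radius $\pi$ contained in $T$. So $|\varphi''/\varphi'|\le4/\pi$ on this segment, and $|\varphi'(\lambda_+)|\ge e^{-4}|\varphi'(-\pi)|$. The point $\lambda_-\in T$ lies outside the disc $|\lambda-\lambda_+|<\pi$, so Koebe's theorem yields
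\[
|\varphi(\lambda_+)-\varphi(\lambda_-)|\ge\frac\pi4|\varphi'(\lambda_+)|\ge\frac{\pi}{48}e^{-4-2\pi}\sigma^2>2\cdot10^{-6}\sigma^2.
\]
This contradicts \eqref{eq:upper}.

\medskip
\noindent\textit{Case 2: \eqref{eq:n2} holds.}
Now we show that $H\circ g$ is close to the identity, and then correct $g$ to an exact inverse of $H$. The function
\[
\Phi(\zeta):=\frac{A(g(\zeta))-\zeta B(g(\zeta))}{\big(\sqrt2\,(g(\zeta)+r_1+2i)\big)^{d-1}}
\]
is holomorphic on $\CC^+$. Its numerator is $\prod_{j=1}^d(g(\zeta)-u_j)$, where $u_j$ are the roots of $A-\zeta B$. Take $u_1=f(\zeta)$ if $|\zeta|>1$. By Lemma~\ref{lem:sigma} we always have $|u_1+r_1-\zeta|\le3$ and $u_2,\ldots,u_d\in K$. Since $|a|+2\le\sqrt2\,|a+2i|$ for $a\in\CC^+$, it follows that $|\Phi(\zeta)|\le|g(\zeta)-u_1|$. By \eqref{eq:g1} and \eqref{eq:g2}, Lemma~\ref{lem:poisson} applies to $\Phi$ with $\beta=\eta/2$ and $C=8/\eta$.

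Consider the rectangle
\[
W:=\{\zeta:|\re\zeta-x_0|\le\eta/4,\ \ 3\eta/4\le\im\zeta\le3\}.
\]
On $W$ we have $|\zeta-i\beta|\le|\zeta|\le13/4$. Hence $|\Phi|\le\frac8\eta e^{-n\eta/8}$ and, by \eqref{eq:g1}, $|g+r_1+2i|\le7/\eta$ there. Using \eqref{eq:n2} and $\eta\ge\delta$ we obtain
\begin{equation}\label{eq:num}
|A(g(\zeta))-\zeta B(g(\zeta))|\le\left(\frac{10}{\eta}\right)^de^{-n\eta/8}\le\frac{\eta}{10}\cdot\frac{\Delta}{7^{d(d-1)}},\qquad\zeta\in W.
\end{equation}

Fix $\zeta\in W$ and put $Y:=\{u:|A(u)-\zeta B(u)|\ge\frac\eta5|B(u)|\}$. The polynomial $A-\zeta B$ has no zero in $Y$, so its modulus attains its minimum over $Y$ at a boundary point $u_*$. Then $\zeta':=H(u_*)$ satisfies $|\zeta'-\zeta|=\eta/5$, so $|\zeta'|\le7/2$. By Lemma~\ref{lem:sigma} each root $u$ of $A-\zeta'B$ satisfies $|u+r_1|\le5$, hence $|B(u)|\le7^{d-1}$. The product of $|B(u)|$ over these $d$ roots is $\Delta$, and $u_*$ is one of them. Consequently
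\[
\min_Y|A-\zeta B|=\frac\eta5|B(u_*)|\ge\frac\eta5\cdot\frac{\Delta}{7^{(d-1)^2}}.
\]
Comparing with \eqref{eq:num} we see that $g(\zeta)\notin Y$. Thus $H\circ g$ is holomorphic on $W$ and
\[
|H(g(\zeta))-\zeta|<\eta/5,\qquad\zeta\in W.
\]

Let $W'$ be the open rectangle of those points of $W$ whose distance from $\partial W$ exceeds $\eta/5$. It contains $v$. By Rouch\'e's theorem, for $\xi\in W'$ the equation $H(g(\zeta))=\xi$ has exactly one solution $\zeta=\omega(\xi)$ in $W$, and it is simple. So $f_1:=g\circ\omega$ is holomorphic on $W'$, and $H(f_1(\xi))=\xi$. If $\xi\in W'$ and $\im\xi>5/2$, then $\im f_1(\xi)\ge\im\omega(\xi)>2$. Hence $f_1(\xi)\notin K$, and $f_1(\xi)=f(\xi)$ by Lemma~\ref{lem:sigma}. Therefore $f_1=f$ on $W'\cap\Pi_\eta$, and $f_1$ continues $f$ to a neighbourhood of $v$. This contradicts the choice of $v$.
\end{proof}

\section{The size of the Hankel matrix}\label{sec:sharp}

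For $c>0$ the polynomial $w^2+cw^4$ is the free $R$-transform of a distribution exactly when $c\le1/4$, see \cite[Corollary~2.5]{CG}. Just beyond this value, both bounds in Definition~\ref{def:N} have the correct order. Below, $\asymp$ means that the ratio stays between two positive constants as $\eps\to0$.

\begin{theorem}\label{thm:sharp}
Let $F_\eps\in\mathcal{F}$ have the $R$-transform $w^2+(\frac14+\eps)w^4$, with $\eps>0$. Then $F_\eps\notin\Fd$ and $\rho/\sigma\asymp1/\eps$. If $n(\eps)$ is the least $n$ such that $\det S_n(F_\eps)\le0$, then
\[
n(\eps)\asymp N_1\asymp N_2\asymp\frac1\eps\log\frac1\eps.
\]
\end{theorem}

\begin{proof}
We have
\[
H(u)=\frac{(u^2+\frac12)^2+\eps}{u^3},\qquad H(iy)=i\,\frac{(y^2-\frac12)^2+\eps}{y^3}.
\]
The critical points satisfy $2u^2=1\pm\sqrt{4+12\eps}$. Two of them are real, with values $\pm a$, where $a\to4(2/3)^{3/2}$. The other two are $\pm iy_0$, with $y_0^2=\frac12+O(\eps)$, and their values are $\pm i\delta$, where $\delta\sim2\sqrt2\,\eps$. So for small $\eps$ we have $\rho=a$, $\sigma=\delta$, $d=4$ and $\Delta=(\frac14+\eps)^3$. This gives the orders of $\rho/\sigma$, $N_1$ and $N_2$.

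If $f$ were holomorphic on $\CC^+$, then $f(H(iy))=iy$ would hold for all $y>0$, by analytic continuation from large $y$. This is impossible, as $H'(iy_0)=0$. So $F_\eps\notin\Fd$, and $n(\eps)\le N(F_\eps)$ by Theorem~\ref{thm:main}.

For the lower bound put $\Gamma:=[-a,a]\cup[-i\delta,i\delta]$. The map $H$ is a covering over $\CC\setminus\Gamma$, and the fundamental group of this domain is generated by a large circle. So $f$ extends to $\CC\setminus\Gamma$, and it maps $\CC^+\setminus\Gamma$ into $\CC^+$. The algebraic function $G:=1/f$ is bounded near $\Gamma$, since $H(0)=\infty$.

For $\zeta\in\CC^+\setminus\Gamma$ with $|\zeta|\le1$, the point $u=f(\zeta)\in\CC^+$ solves $(u^2+\frac12)^2=\zeta u^3-\eps$. Hence $u$ is uniformly bounded and $|u-i/\sqrt2|=O(\sqrt{|\zeta|+\eps})$. So
\[
G(\zeta)=-i\sqrt2+O\big(\sqrt{|\zeta|+\eps}\big)
\]
when $|\zeta|+\eps$ is small. Two facts follow for small $\eps$. First, the nonnegative function $\varrho(x):=-\frac1\pi\im G(x+i0)$ is at least $1/4$ for $0<|x|\le\ell$, where $\ell>0$ does not depend on $\eps$. Second, the jump of $G$ across $(0,i\delta)$, and by symmetry across $(-i\delta,0)$, is $O(\sqrt\delta)$.

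Let $L$ be the linear functional on polynomials with $L(x^j)=s_j$, and let $p\ne0$ be a real polynomial of degree at most $n$. Shrink the contour in $L(p^2)=\frac{1}{2\pi i}\oint p^2G\,d\zeta$ onto $\Gamma$. We get, with $C$ independent of $\eps$ and $p$,
\[
L(p^2)\ge\frac14\int_{-\ell}^{\ell}p(x)^2\,dx-C\delta^{3/2}\max_{|y|\le\delta}|p(iy)|^2.
\]
Write $p(x)=\sum_{j=0}^nc_jU_j(x/\ell)$, where $U_j(\cos\theta)=\sin((j+1)\theta)/\sin\theta$ are the Chebyshev polynomials. By their orthogonality with the weight $\sqrt{1-x^2}\le1$, the integral is at least $\frac{\pi\ell}{2}\sum c_j^2$. Putting $\theta=\pi/2-it$ with real $t$, we see that $|U_j(i\sinh t)|\le e^{(j+1)|t|}$, so $|U_j(iy)|\le e^{(j+1)|y|}$. Therefore
\[
L(p^2)\ge\left(\frac{\pi\ell}{8}-C\delta^{3/2}(n+1)e^{2(n+1)\delta/\ell}\right)\sum_{j=0}^nc_j^2.
\]
If $n+1\le\frac{\ell}{8\delta}\log\frac1\delta$ then the subtracted term is $O(\delta^{1/4}\log\frac1\delta)$. So for small $\eps$ the matrix $S_n(F_\eps)$ is positive definite for all such $n$.
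\end{proof}

No bound can depend only on the degree and on $\rho/\delta$, so some further quantity, such as $\sigma$ or $\Delta$, is needed.

\begin{example}
Take $R(w)=w^2+\eps w^2/(1+4w^2)$, so that $H(u)=u+1/u+\eps u/(u^2+4)$ and $d=4$. The critical points solve $(u^2-1)(u^2+4)^2=\eps u^2(u^2-4)$. As $\eps\to0^+$ the critical values tend to $\pm2$ and $\pm3i/2$, so $\rho/\delta\to4/3$. The moments tend to those of the Wigner law, hence any fixed $S_n$ is positive definite for small $\eps$.

Nevertheless $F\notin\Fd$ for small $\eps$. Otherwise, along a sequence $\eps\to0$, the distributions would converge weakly to the Wigner law. The functions $f$ would converge, locally uniformly on $\CC^+$, to its reciprocal Cauchy transform, which equals $2i$ at $3i/2$. By Hurwitz's theorem some $f$ would take the value $2i$, which is a pole of $H$.
\end{example}

\section{Free powers}\label{sec:powers}

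In this section we describe a class of functions for which membership in $\Fd$ can be read off on the real line. Let $F\in\mathcal{F}$, with $r_2>0$, and put
\[
\phi(u):=uR(1/u),\qquad h(u):=-\phi'(u)=\frac{r_2}{u^2}+\ldots,\qquad
\widehat F(w):=\frac{R(w)-r_1w}{r_2w}.
\]
Then $\widehat F\in\mathcal{F}$. The free power $F^{\boxplus t}$ corresponds to $H_t(u)=u+t\phi(u)$, whose inverse near $\infty$ we denote by $f_t$.

Let $I_-=(-\infty,a_-)$ and $I_+=(a_+,\infty)$ be the largest half-lines on which $h$ is finite and positive. Their endpoints are finite, because $\phi(-\infty)=\phi(+\infty)$. Put $m_\pm:=\sup_{I_\pm}h$. Either $a_\pm$ is a pole and $m_\pm=\infty$, or $h(a_\pm)=0$ and the supremum is attained. Finally, let
\[
t_0:=\max\{1/m_-,\,1/m_+\},\qquad\hbox{where }1/\infty:=0.
\]

\begin{theorem}\label{thm:powers}
Let $F\in\mathcal{F}$, $r_2>0$ and $t>0$. If $F^{\boxplus t}\in\Fd$ then $t\ge t_0$. The converse holds whenever $\widehat F\in\Fd$, in particular when $R(w)/w$ has only real critical values.
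\end{theorem}

The proof of the converse adapts an argument from Biane's study of free convolution with the Wigner law \cite{B}.

\begin{proof}
Suppose that $F^{\boxplus t}\in\Fd$ and, say, $tm_-<1$. Then $h(a_-)=0$ and $H_t'=1-th>0$ on $(-\infty,a_-]$. So $f_t$ continues analytically, with real values, along $(-\infty,x_*]$, where $x_*:=H_t(a_-)$, and $f_t'(x_*)=1$. On the other hand, the Nevanlinna representation of $f_t$ reads
\[
f_t(\zeta)=\zeta-tr_1-\int\frac{\tau(dx)}{\zeta-x},\qquad\tau(\RR)=tr_2>0.
\]
By Stieltjes inversion $x_*$ is outside the support of $\tau$. Hence $f_t'(x_*)=1+\int(x_*-x)^{-2}\tau(dx)>1$, a contradiction. The case $tm_+<1$ is symmetric.

Now let $\widehat F\in\Fd$ and $t\ge t_0$. Let $\widehat f$ be the reciprocal Cauchy transform corresponding to $\widehat F$, and put $\psi(\xi):=\widehat f(r_2/\xi)$. Then $-\psi$ is a Pick function, $\phi(\psi(\xi))=r_1+\xi$, and $\psi$ has a simple pole at $0$ with residue $r_2$. The function $\phi-r_1$ maps $I_-$ and $I_+$ diffeomorphically onto some intervals $(\alpha_-,0)$ and $(0,\alpha_+)$. So $\psi$ continues analytically across these intervals, as its real inverse. By the Nevanlinna representation, $\im\psi(\xi)=-q(\xi)\im\xi$, where
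\[
q(\xi)=\gamma+\frac{r_2}{|\xi|^2}+\int\frac{\nu(dx)}{|\xi-x|^2}.
\]
Here $\gamma\ge0$, and $\nu$ is a positive measure on $\RR\setminus(\alpha_-,\alpha_+)$ with $\int(1+x^2)^{-1}\nu(dx)<\infty$. On the two intervals we have $q(\xi)=-\psi'(\xi)=1/h(\psi(\xi))$.

Since $t\ge t_0$, there are $\xi_-\in(\alpha_-,0)$ and $\xi_+\in(0,\alpha_+)$ with $q(\xi_\pm)\le t$. Then $\gamma<t$, and $q\le t$ on the vertical lines through $\xi_\pm$. Between these lines $q(\xi)\to\gamma$ uniformly as $|\im\xi|\to\infty$. So the open set
\[
\Omega:=\{\xi:\im\xi<0,\ \ \xi_-<\re\xi<\xi_+,\ \ q(\xi)>t\}
\]
is bounded, and $q=t$ at its nonreal boundary points. It contains a small lower half-disc centred at $0$.

The function $J(\xi):=H_t(\psi(\xi))=\psi(\xi)+t\xi+tr_1$ satisfies $\im J(\xi)=(t-q(\xi))\im\xi$. Hence it maps $\Omega$ into $\CC^+$ and $\partial\Omega$ into $\RR\cup\{\infty\}$. Therefore $J:\Omega\to\CC^+$ is proper, and it takes each value the same number of times. This number is one, because the only pole of $J$ in $\overline\Omega$ is the simple pole at $0$. Thus $\psi\circ J^{-1}$ is a holomorphic right inverse of $H_t$ on $\CC^+$ which tends to $\infty$ at $\infty$. It extends $f_t$, so $F^{\boxplus t}\in\Fd$ by Lemma~\ref{lem:cont}.

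Finally, if $R(w)/w$ has only real critical values then $\V_+(\widehat F)=\emptyset$, so $\widehat F\in\Fd$.
\end{proof}

\section{Eulerian polynomials}\label{sec:euler}

For an integer $k\ge1$ take
\[
R(w)=\sum_{n\ge1}n^kw^n=\frac{wE_k(w)}{(1-w)^{k+1}}.
\]
The Eulerian polynomial $E_k$ has degree $k-1$, and by a theorem of Frobenius its roots are negative and simple. It was shown in \cite[Section~7]{M} that $F^{\boxplus t}\in\Fd$ for large $t$. As there, put $\widetilde E_k:=(k+1)E_k+(1-w)E_k'$, so that
\[
\left(\frac{R(w)}{w}\right)'=\frac{\widetilde E_k(w)}{(1-w)^{k+2}}.
\]
The function $R(w)/w$ has $k-1$ negative zeros and vanishes at $-\infty$. By Rolle's theorem, all $k-1$ roots of $\widetilde E_k$ are negative. Let $x_k$ be the largest of them, and let $x_1:=-\infty$.

\begin{theorem}\label{thm:euler}
Let $k\ge1$ be an integer and $C>0$. Then $(Cn^k)_{n\ge1}$ is the free cumulant sequence of a probability distribution if and only if $C\ge C_k$, where
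\[
\frac{1}{C_k}=\max_{x_k<w<0}h_k(w),\qquad h_k(w):=\frac{w^2\widetilde E_k(w)}{(1-w)^{k+2}}.
\]
In particular
\[
C_1=\frac{27}{8},\qquad C_2=\frac{165\sqrt{33}-117}{128},\qquad
C_k\sim27\left(\frac98\right)^k\quad\hbox{as }k\to\infty.
\]
\end{theorem}

That the displayed values of $C_1$ and $C_2$ are admissible was proved in \cite[Examples~3.4 and~7.3]{M}. Their minimality was left open there.

\begin{proof}
The critical points of $R(w)/w$ are real, so both parts of Theorem~\ref{thm:powers} apply, with $h(u)=h_k(1/u)$. We have $I_+=(1,\infty)$ and $m_+=\infty$. For $k\ge2$ we have $I_-=(-\infty,1/x_k)$. For $k=1$ we have $h(u)=2u/(u-1)^3$ and $I_-=(-\infty,0)$. In both cases $t_0=C_k$.

The function $h_1(w)=2w^2/(1-w)^3$ attains its maximum $8/27$ on $(-\infty,0)$ at $w=-2$. The function $h_2(w)=2w^2(2+w)/(1-w)^4$ attains its maximum on $(-2,0)$ at the root $w=(\sqrt{33}-7)/2$ of $w^2+7w+4$, which gives $C_2$.

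For the asymptotics we use $h_k(w)=\sum_{n\ge2}(n-1)n^kw^n$. Put $c_n:=\frac98n(\frac23)^n$. Then $c_2=c_3=1$ and $c_n\le(8/9)^{n-3}$ for $n\ge3$. Therefore, as $k\to\infty$,
\[
\frac{(9/8)^k}{x^2}\,h_k\big(-x(2/3)^k\big)=\sum_{n\ge2}(n-1)c_n^k(-x)^{n-2}\longrightarrow1-2x,
\]
uniformly for $0<x\le1$. It follows that $-x_k(3/2)^k\to1/2$, and that $(9/8)^k/C_k$ tends to $\max_{0\le x\le1/2}x^2(1-2x)=1/27$.
\end{proof}

\begin{remark}
The constants in \cite{M} are obtained by making the polynomial $(1-w)^{k+2}-tw^2\widetilde E_k(w)$ real-rooted. Let $k\ge3$ be odd. From $E_k(w)=w^{k-1}+(2^k-k-1)w^{k-2}+\ldots$ we get $\widetilde E_k(w)=2w^{k-1}+(3\cdot2^k-2k-4)w^{k-2}+\ldots$. So the squares of the roots of that polynomial add up to $4t^2-6\cdot2^kt+k+2$, which is negative for $1\le t\le2^k$. For large odd $k$, real-rootedness therefore misses $C_k$ by an exponentially large factor.
\end{remark}

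\end{document}
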